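# Functional observers with linear error dynamics for discrete-time nonlinear systems: a proof by polynomial division

Claude

*Autonomous unpublished manuscript*

**Abstract— This note concerns the estimation of a scalar function of the state of an unforced discrete-time nonlinear system by a linear observer with a prescribed characteristic polynomial. The necessary and sufficient condition of Venkateswaran, Wilhite and Kravaris is given a short proof. Necessity takes one multiplication by an adjugate matrix. For sufficiency, the observer is defined by one polynomial division, whose quotient is the estimate and whose remainder is the next state. Both design equations then follow from the uniqueness of that division. The construction is illustrated on a chemical reactor.**

## I. INTRODUCTION

A functional observer uses the measurements of a process to reconstruct one quantity of interest, such as a feedback signal or a total concentration. Since the rest of the state need not be recovered, its order can be much lower than that of the process.

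For linear systems the subject goes back to Luenberger [1, 2], who showed that one less than the observability index is a sufficient order for a scalar functional. Later work has given existence conditions and constructions for lower orders [3–5], as well as a polynomial theory of observers [6].

For nonlinear systems, Kravaris and Venkateswaran [7] characterized the continuous-time systems that admit a linear functional observer with prescribed eigenvalues. Venkateswaran, Wilhite and Kravaris [8] obtained the discrete-time counterpart, and a related design in input-output form appears in [9]. The proofs in [7] and [8], the only ones I know of, follow the same plan. For necessity, they expand the iterates of the state equation, combine them by the Cayley–Hamilton theorem, and collect coefficients. For sufficiency, they write down four matrices in canonical form and then solve or verify the design equations row by row.

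The purpose of this note is to prove the main result of [8], its Proposition 1, without these computations. The key observation is that the two design equations are the quotient and the remainder of a single polynomial identity, and that the factor theorem solves this identity. The criterion and the resulting observer are those of [8]; only the proof is new.

The tools are classical. Composition with the dynamics is Koopman's linear operator [10], and the adjugate step is the usual passage from a state-space model to its transfer function. Taking remainders modulo a polynomial as states is Fuhrmann's shift realization [11], familiar also from shift-register dividers [12]. The factor theorem with an operator as the root is the generalized Bézout theorem [13]. The closest precedents for the coordinate map used below are the state maps of linear behaviors [14], especially their construction from a two-variable difference quotient in [15]. No theorem from these works is assumed.

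Sections II and III set up the problem, and Section IV contains the proof. Sections V and VI treat linear systems and an example.

## II. FUNCTIONAL OBSERVERS IN DISCRETE TIME

The process is

$$
x(k+1)=F(x(k)),\qquad y(k)=H(x(k)),\qquad z(k)=q(x(k)), \tag{2.1}
$$

with $F:\mathbb R^n\to\mathbb R^n$, $H:\mathbb R^n\to\mathbb R^p$ and $q:\mathbb R^n\to\mathbb R$. The vector $y$ is measured and the scalar $z$ is to be estimated.

**Definition 1** [8]: The system

$$
\hat\xi(k+1)=\varphi(\hat\xi(k),y(k)),\qquad \hat z(k)=\omega(\hat\xi(k),y(k)),\qquad \hat\xi\in\mathbb R^\nu,
$$

is a *functional observer* of order $\nu$ for (2.1) if some map $T:\mathbb R^n\to\mathbb R^\nu$ satisfies, for all $x$,

$$
T(F(x))=\varphi(T(x),H(x)),\qquad q(x)=\omega(T(x),H(x)).
$$

In other words, the set $\hat\xi=T(x)$ is invariant, and the estimate is exact on it. In [8], $F,H,q$ are real analytic and $T$ is required to be continuously differentiable. Regularity plays no part in the argument below, and the map $T$ constructed will be as regular as the data.

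## III. EXACT LINEARIZATION IN OPERATOR FORM

The linearization problem asks for a functional observer

$$
\hat\xi(k+1)=A\hat\xi(k)+By(k),\qquad \hat z(k)=C\hat\xi(k)+Dy(k), \tag{3.1}
$$

with constant real matrices $A,B,C,D$. For a function $g$ on $\mathbb R^n$, write

$$
\sigma g=g\circ F .
$$

The operator $\sigma$ is linear, whatever $F$ may be. It acts componentwise on vector functions and commutes with constant matrices. For (3.1), Definition 1 becomes the pair of design equations

$$
\sigma T=AT+BH, \tag{3.2}
$$

$$
q=CT+DH. \tag{3.3}
$$

When they hold, $\hat z(k)-z(k)=CA^k\big(\hat\xi(0)-T(x(0))\big)$. The error therefore tends to zero if the eigenvalues of $A$ lie in the open unit disc. These eigenvalues are prescribed, with multiplicity, as the roots of a real polynomial

$$
a(\lambda)=\lambda^\nu+\alpha_1\lambda^{\nu-1}+\dots+\alpha_\nu,\qquad \nu\ge1 .
$$

## IV. NECESSARY AND SUFFICIENT CONDITION FOR SOLVABILITY OF THE LINEARIZATION PROBLEM

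***Proposition 1:*** *System (2.1) has a functional observer (3.1) with $\det(\lambda I-A)=a(\lambda)$ if and only if*

$$
q\circ F^\nu+\alpha_1\,q\circ F^{\nu-1}+\dots+\alpha_\nu\, q
$$

*is a real linear combination of the functions $H_j\circ F^i$, $0\le i\le\nu$, $1\le j\le p$. Equivalently,*

$$
a(\sigma)q=b(\sigma)H \tag{4.1}
$$

*for some row $b(\lambda)$ of $p$ real polynomials of degree at most $\nu$.*

*In that case the components of $T$ can be taken to be linear combinations of the $q\circ F^i$ and $H_j\circ F^i$ with $i<\nu$. In particular, $T$ is real analytic, or of class $C^r$, whenever $F,H,q$ are.*

**Proof: Necessity:** Equation (3.2) says $(\sigma I-A)T=BH$. The entries of $\sigma I-A$ commute with one another, so multiplying by its adjugate gives $a(\sigma)T=\operatorname{adj}(\sigma I-A)BH$. By (3.3),

$$
a(\sigma)q=\big[\,C\operatorname{adj}(\sigma I-A)B+a(\sigma)D\,\big]H .
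$$

The bracket has degree at most $\nu$ in $\sigma$, so this is (4.1).

**Sufficiency:** Identify $\mathbb R^\nu$ with the real polynomials in $\lambda$ of degree less than $\nu$. For such a polynomial $\xi$ and for $y\in\mathbb R^p$, divide $\lambda\xi+b(\lambda)y$ by $a(\lambda)$. The quotient is a scalar, the remainder lies in $\mathbb R^\nu$, and both are linear in $(\xi,y)$. This defines $A,B,C,D$:

$$
\lambda\xi+b(\lambda)y=a(\lambda)\,(C\xi+Dy)+(A\xi+By). \tag{4.2}
$$

Here $A$ is multiplication by $\lambda$ modulo $a$, that is, the companion matrix of $a$, whose characteristic polynomial is $a$.

Let $\sigma$ act coefficientwise on polynomials in $\lambda$ whose coefficients are functions, so that $\sigma$ and $\lambda$ commute. Set

$$
T=\frac{a(\lambda)-a(\sigma)}{\lambda-\sigma}\,q-\frac{b(\lambda)-b(\sigma)}{\lambda-\sigma}\,H . \tag{4.3}
$$

Since $\lambda^m-\sigma^m=(\lambda-\sigma)(\lambda^{m-1}+\lambda^{m-2}\sigma+\dots+\sigma^{m-1})$, both fractions stand for polynomials in $\lambda$ and $\sigma$ of total degree less than $\nu$. Thus $T$ maps $\mathbb R^n$ into $\mathbb R^\nu$ and has components of the stated form. Applying $\lambda-\sigma$ to (4.3) and using (4.1) gives $(\lambda-\sigma)T=a(\lambda)q-b(\lambda)H$, that is,

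$$
\lambda T(x)+b(\lambda)H(x)=a(\lambda)\,q(x)+T(F(x)). \tag{4.4}
$$

As $T(F(x))$ has degree less than $\nu$, this is the division (4.2) with $\xi=T(x)$ and $y=H(x)$. Equating quotients gives (3.3), and equating remainders gives (3.2). ∎

**Remark 4.1:** The proof needs no coordinates, but they are easily read off. Write $b(\lambda)=\beta_0\lambda^\nu+\dots+\beta_\nu$ and use the basis $1,\lambda,\dots,\lambda^{\nu-1}$. Then (4.2) gives

$$
A=\begin{bmatrix}0&\cdots&0&-\alpha_\nu\\ 1& &0&-\alpha_{\nu-1}\\ &\ddots& &\vdots\\ 0& &1&-\alpha_1\end{bmatrix},\quad
B=\begin{bmatrix}\beta_\nu-\alpha_\nu\beta_0\\ \vdots\\ \beta_1-\alpha_1\beta_0\end{bmatrix},\quad
C=[\,0\ \cdots\ 0\ \ 1\,],\quad D=\beta_0 .
$$

These are the matrices (5.3) of [8], and the coefficients of (4.3) form the map (5.8) there.

The textbook fact about companion matrices, which [8] also uses, can be checked directly. In $sI-A$, add $s^{i-1}$ times row $i$ to the first row for each $i\ge2$. The first row becomes $(0,\dots,0,a(s))$, and the cofactor of its last entry is $(-1)^{\nu+1}(-1)^{\nu-1}=1$.

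**Remark 4.2:** The only property of $\sigma$ used in the proof is linearity. For a continuous-time system $\dot x=F(x)$ with smooth $F,H,q$, take $\sigma$ to be the Lie derivative $L_F$, and read $(\sigma T)(x)$ for $T(F(x))$ in (4.4). The same lines then prove Proposition 2 of [7]. A continuously differentiable $T$ is enough for necessity, because $L_FT=AT+BH$ guarantees that all its iterated Lie derivatives exist.

## V. LOWER ORDER OBSERVERS IN THE LINEAR CASE

The linear results of [8] follow at once. Let $F,H,q$ now be matrices of sizes $n\times n$, $p\times n$ and $1\times n$.

***Proposition 2:*** *The system $x(k+1)=Fx(k)$, $y=Hx$, $z=qx$ has a functional observer (3.1) with $\det(\lambda I-A)=a(\lambda)$ if and only if*

$$
q\,a(F)\in\operatorname{span}\{H_jF^i:\ 0\le i\le\nu,\ 1\le j\le p\}. \tag{5.1}
$$

*The map $T$ can then be taken linear.*

**Proof:** On linear functions, written as rows, $\sigma$ is right multiplication by $F$. Hence (4.1) becomes (5.1), and (4.3) is linear in $x$. ∎

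***Corollary*** (discrete-time form of Luenberger's result [1, 2])***:*** *If $(H,F)$ is observable with observability index $\nu_o\ge2$, every real monic polynomial of degree $\nu_o-1$ is the characteristic polynomial of a functional observer (3.1).*

**Proof:** For $\nu=\nu_o-1$, the span in (5.1) contains every row vector. ∎

## VI. CASE STUDY

Take the discretized stirred tank reactor of [8, Section VII], in deviations from a steady state. The reactor and jacket temperatures $y=(\theta,\theta_j)$ are measured, and $z=C_A+C_B$ is the total reactant concentration. The mass balances and the reactor energy balance give

$$
\sigma z=(1-d)z-2r,\qquad \sigma\theta=(1-d)\theta+\frac{2}{\kappa}\,r-u(\theta-\theta_j).
$$

Here $d$ is the dilution rate times the sampling period $\delta_t$, and $r(x)$ is $\delta_t$ times the deviation of the nonlinear reaction rate. In the notation of [8], the other constants are $\kappa=2\rho c_p/(-\Delta H_R)$ and $u=\delta_tUS_A/(\rho c_pV)$.

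Eliminating $r$ yields (4.1) with

$$
a(\lambda)=\lambda-1+d,\qquad b(\lambda)=\big[\,-\kappa\,(a(\lambda)+u),\ \ \kappa u\,\big].
$$

Formula (4.3) gives $T=z+\kappa\theta$, and the division (4.2) reads

$$
\lambda\xi+b(\lambda)y=a(\lambda)\,(\xi-\kappa y_1)+\big[(1-d)\xi-\kappa u(y_1-y_2)\big].
$$

Its remainder and quotient are the observer:

$$
\hat\xi(k+1)=(1-d)\hat\xi(k)-\kappa u\big(y_1(k)-y_2(k)\big),\qquad \hat z(k)=\hat\xi(k)-\kappa y_1(k).
$$

The error is multiplied by $1-d$ at each step, so it decays for $0<d<2$, whatever the kinetics. The design in [8] has the same eigenvalue but a different $b$, because it also uses the jacket balance.

## VII. CONCLUSIONS

The existence criterion of [8] for linear functional observers of a scalar output has been proved from the adjugate identity, the factor theorem and division with remainder. One division defines all four observer matrices, and its uniqueness verifies both design equations together. The argument needs no regularity in discrete time, and it also covers smooth continuous-time systems.
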